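# Sharp thresholds for registering random point clouds under multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how accurately an orthogonal transformation can be recovered from unlabelled point clouds under the Gaussian multiplicative noise for which Kolpakov and Werman analysed their ellipsoid initialization of ICP. The cloud consists of $n$ independent uniform points in a known centred convex body in $\mathbb R^d$, with $d\ge2$ fixed, and the noise level $\sigma\le1$ is known. There are two sharp thresholds, at $\sigma^2\sim 1/(2\log\log n)$ and at $\sigma^2\sim d/(2\log\log n)$. Below the first, the optimal error has order $\sigma/n$. Between them it is $n^{-1}\exp((\log n)^{\gamma_*+o(1)})$ for an explicit $\gamma_*<1$. Above the second, every method has error at least $n^{-1/2-o(1)}$. If the body has distinct principal moments, one of the $2^d$ candidates of a debiased ellipsoid initialization attains this last exponent.

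## I. Introduction

To register two point clouds is to find the rigid motion that carries one onto the other. For unlabelled points the usual tool is the Iterative Closest Point (ICP) algorithm [1], [2], which needs a good starting position.

Kolpakov and Werman [3] supply one with *E–Init*, which aligns the two inertia ellipsoids and tests the $2^d$ orientations of their axes. Their first noise model multiplies each coordinate by an independent $\mathcal N(1,\sigma^2)$ variable. They bound the resulting mismatch of the ellipsoids by a quantity of order $\sqrt\sigma$, whatever the number of points. We ask how accurate any method can be in this model.

Statistical limits of matching under an unknown rotation have been studied for additive noise [4]–[6], as have noise thresholds in shuffled regression [7]. For *labelled* data, observations of very small variance are known to speed up estimation. See Baby et al. [8], who treat regression with multiplicative noise, and Sarantsev [9]. We know of no earlier result on optimal accuracy for unlabelled clouds with multiplicative noise.

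We borrow two things from work on broken samples [10], [11]: a second moment formula, and the idea of correlating the fluctuations of two histograms. The splitting of the noise in Section V-D resembles the privacy blanket of [12].

This note finds the optimal accuracy for uniform random clouds. The mechanism is as follows. A point close to a coordinate hyperplane has that coordinate measured very precisely, so it serves as a landmark. However, the multiplier has positive density $\rho$ at zero, and a thin slab therefore receives about $\rho\log n$ impostors per landmark. This gives a first threshold at $\rho\log n\approx1$. Points with several small coordinates remain useful beyond it, until $\rho^d\log n\approx1$.

## II. Noise model and main result

Fix $d\ge2$ and a convex body $K\subset\mathbb R^d$ with barycenter at the origin. The columns $p^1,\dots,p^n$ of $P$ are independent and uniform in $K$. We observe $P$ and
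$$Q'=(O\,P\,S)\odot N .$$
Here $O\in\mathrm O(d)$ is unknown, $S$ is a uniformly random permutation matrix, and $\odot$ is the entrywise product. The entries of $N$ are independent $\mathcal N(1,\sigma^2)$ variables, with $\sigma=\sigma_n\in(0,1]$. Estimators know $K$ and $\sigma$.

Equivalently, we see $P$ and the unordered set of points $y^j=x^j\odot\xi^j$, where $x^j=Op^j$ and the $\xi^j$ are the noise vectors. We drop the superscript for a typical point. Subscripts denote coordinates.

An accuracy $\varepsilon=\varepsilon_n$ is *attainable* if some estimator $U$ satisfies $\inf_O\mathbb P(\|U-O\|_2\le\varepsilon)\to1$. It is *unattainable* if this infimum tends to $0$ for every estimator, even one that makes $2^d$ guesses and is judged by the best.

**Theorem.** *Put $L=\log n$ and suppose that $a=\lim 1/(2\sigma^2\log L)\in[0,\infty]$ exists.*

1. *If $a>1$, then $\varepsilon$ is attainable when $n\varepsilon/\sigma\to\infty$ and unattainable when $n\varepsilon/\sigma\to0$.*
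2. *If $1/d<a<1$, put $\gamma_*=(1-a)/(d-1)$. Then $n^{-1}\exp(L^\gamma)$ is attainable for $\gamma>\gamma_*$ and unattainable for $0<\gamma<\gamma_*$.*
3. *If $a<1/d$ and $ad<\gamma<1$, then $n^{-1/2}\exp(-L^\gamma)$ is unattainable. If $K$ is a ball, even $\exp(-L^\gamma)$ is unattainable.*
4. *If $\int_Kpp^t\,dp$ has simple spectrum, then one of the $2^d$ candidates of debiased E–Init has error $O(\sigma/\sqrt n)$ in probability. If $\sigma\to0$, that candidate can be identified with probability tending to $1$.*

*The estimators use polynomially many real arithmetic operations in $n$.*

Rescaling changes nothing, so we assume that $K$ lies between the centred balls of radii $3\sqrt d$ and $R$. Every rotated copy of $K$ then contains $[-3,3]^d$. Constants $c,C>0$ may depend on $K$ and $a$, but never on $O$. We write $|A|$ for volume, $b(\cdot)$ for the barycenter of a cloud, and $\mathrm{Ref}(d)$ for the group of diagonal sign matrices.

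Let $\varphi$ be the density of $\mathcal N(1,\sigma^2)$ and let $\rho=\varphi(0)<1$. Then $\varphi\le1/\sigma$ everywhere, $\varphi\ge\rho$ on $[0,2]$, and $\varphi\ge\varphi(-1)$ on $[-1,1]$. Also
$$|\varphi'|\le C\sigma\quad\text{on }[-\tfrac12,\tfrac12].\tag{1}$$
If $a>0$ then $\sigma\to0$, and if $a>1$ then $\rho L\to0$. If $a<\infty$, then
$$1/\sigma=L^{o(1)},\qquad\rho=L^{-a+o(1)},\qquad\varphi(-1)\ge L^{-C}.\tag{2}$$

The density of $y$ given $x$ is $f(y|x)=\prod_i\varphi(y_i/x_i)/|x_i|$. Let $g_A$ be the density of $y$ when $x$ is uniform in $A$. By (1), for $0<|t|\le1$,
$$h(t):=\int_{-R}^R\varphi(t/u)\frac{du}{|u|}=\int_{|v|\ge|t|/R}\varphi(v)\frac{dv}{|v|}\le C\Big(1+\rho\log\frac1{|t|}\Big).\tag{3}$$
Clearly $g_{OK}(y)\le C\prod_ih(y_i)$.

## III. Main algorithm

The algorithm uses one test for each coordinate and each integer scale $s\le s_{\max}:=(\log_2n)/(4d+4)$. We describe the test for the first coordinate; the others are symmetric. Put
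$$m=\min(s,\lfloor1/\rho\rfloor),\quad w=\frac{2^{(d+1)s}}n,\quad r_s=\frac{2^{(2d+3)s}}n,\quad\Gamma(s)=\frac{m^{d-1}}{1+\rho L}.$$
Note that $w\le n^{-3/4}$ and $r_s\le n^{-1/4}$.

A *cell* is a set
$$\Delta=\{x:\ 2^{k_1-1}<n|x_1|\le2^{k_1},\ \ 2^{-k_i}<|x_i|\le2^{1-k_i}\text{ for }i\ge2\},$$
where the $k_i$ are integers with $ds<k_1\le(d+1)s$ and $1\le k_i\le m$ for $i\ge2$. There are $M=sm^{d-1}$ cells. They are disjoint and lie in $[-w,w]\times[-1,1]^{d-1}$. For every $U\in\mathrm O(d)$, the expected number of points of $UP$ in $\Delta$ is $n_\Delta=n|\Delta|/|K|\ge c2^s$.

Let $(e_\Delta)$ be the standard basis of $\mathbb R^M$. Define $F(x)=\operatorname{sgn}(x_1)\,n_\Delta^{-1/2}e_\Delta$ for $x\in\Delta$, and $F=0$ outside the cells. For every $U$,
$$|F|\le C2^{-s/2},\qquad\mathbb EF(Up)=0,\qquad n\,\mathbb E[F(Up)F(Up)^t]=I_M.\tag{4}$$
Put $A(U)=\sum_jF(Up^j)$ and $B=\sum_jF(y^j)$. Neither sum needs labels. We say that $U$ *passes* the test if
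$$\langle A(U),B\rangle>\Lambda\sqrt s\,|B|,$$
where the constant $\Lambda\ge1$ is fixed in Section IV-C.

Let $\mathcal N_s$ be a net of $\mathrm O(d)$ with mesh $2^{-s}/n$ and separation at least $c2^{-s}/n$. For matrices with rows $u_i$ and $v_i$, put $\operatorname{dist}(U,V)=\max_i\min_\pm|u_i\pm v_i|$.

> **Algorithm 1: Slab Initialization (*S–Init*)**, with final scale $s_*$
>
> 1. Let $s$ be the largest number of the form $2^ks_*$ not exceeding $s_{\max}$.
> 2. Find $U\in\mathcal N_s$ that passes all $d$ tests at scale $s$.
> 3. While $s>s_*$: halve $s$, and replace $U$ by some $V\in\mathcal N_s$ that has $\operatorname{dist}(V,U)\le2r_{2s}$ and passes all $d$ tests at scale $s$.
> 4. Output the matrix $DU$, $D\in\mathrm{Ref}(d)$, that minimizes $|b(Q')-DU\,b(P)|$.
>
> If a search fails, output the identity.

All the nets have size polynomial in $n$.

## IV. Correctness of the algorithm

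In this section $\sigma\to0$, all scales exceed a large constant depending on $\Lambda$, and $\Gamma(s)\ge1$. In particular $|F|\le1$ and $1+\rho L\le s^{d-1}$.

### A. The true transformation

Put $\alpha^j=F(x^j)$ and $\beta^j=F(y^j)$. Since $\rho m\le1$, Eq. (3) gives $g_{OK}\le C(1+\rho L)$ on the cells. Hence
$$n\,\mathbb E|\beta|^2\le CM(1+\rho L).\tag{5}$$

Next we show that $|\mathbb E[\operatorname{sgn}y_1;\,y\in\Delta]|\le C/n$ for every cell. Let $K_t\subset\mathbb R^{d-1}$ be the section of $OK$ at $x_1=t$. For $|t|\le1$, convexity gives $\frac{1-|t|}{1+|t|}K_t\subset K_t\cap K_{-t}$, so $|K_t\setminus K_{-t}|\le C|t|$. Thus, after removing a set of volume $C/n$, the part of $OK$ with $|x_1|\le n^{-1/2}$ is symmetric under $x_1\mapsto-x_1$ and contributes nothing.

For $|x_1|>n^{-1/2}$ and $y\in\Delta$, Eq. (1) gives $|\varphi(y_1/x_1)-\varphi(-y_1/x_1)|\le Cw/|x_1|$. Also $h(y_i)\le C$ for $i\ge2$. This part therefore contributes at most
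$$C|\Delta|\,w\int_{n^{-1/2}}^\infty\frac{du}{u^2}\le Cw^2\sqrt n\le C/n.$$
The claim follows, and with it
$$n^2|\mathbb E\beta|^2\le CM.\tag{6}$$

Since $\mathbb E\alpha=0$,
$$\mathbb E\langle A(O),B\rangle=n\,\mathbb E\langle\alpha,\beta\rangle=\sum_\Delta\mathbb E[\operatorname{sgn}\xi_1;\,y\in\Delta\mid x\in\Delta].$$
By scaling, the summand depends only on $\sigma$ and $d$, and it tends to $1$ as $\sigma\to0$. So the mean is at least $M/2$.

Split $\langle A(O),B\rangle=\sum_{j,k}\langle\alpha^j,\beta^k\rangle$ into its diagonal and off-diagonal parts. The diagonal part has variance at most $n\mathbb E|\beta|^2$. The off-diagonal terms indexed by $(j,k)$ and $(j',k')$ are orthogonal unless $j=j'$ or $(j,k)=(k',j')$. By (4) and Cauchy–Schwarz, their sum has second moment at most $2n\mathbb E|\beta|^2+n^2|\mathbb E\beta|^2$.

By (5) and (6), both $\operatorname{Var}\langle A(O),B\rangle$ and $\mathbb E|B|^2$ are at most $CM(1+\rho L)$. The test is passed when $\langle A(O),B\rangle>M/4\ge\Lambda\sqrt s|B|$. Thus the Chebyshev and Markov inequalities give
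$$\mathbb P(O\text{ fails})\le C\Lambda^2/\Gamma(s).\tag{7}$$

### B. Wrong transformations

Fix $U$ such that the first rows of $U$ and $O$ satisfy $\min_\pm|u_1\pm o_1|\ge r_s$. Now put $\alpha=F(Up)$ and $\beta=F(y)$. The pair $(\langle u_1,p\rangle,\langle o_1,p\rangle)$ has density at most $C/r_s$. By (3),
$$\delta:=\mathbb P(\alpha\ne0,\beta\ne0)+\mathbb P(\alpha\ne0)\,\mathbb P(\beta\ne0)\le\frac{Cw^2(1+\rho L)}{r_s}\le\frac{Cs^{d-1}2^{-s}}n\le\frac1{2n}.$$

Compare the law of $(\alpha,\beta)$ with the product of its marginals. Their $\ell^1$ difference on $\{\alpha\ne0,\beta\ne0\}$ is at most $\delta$. Since the marginals agree, the same bound holds on each of the other three zero/nonzero patterns. The total variation distance is therefore at most $2\delta\le1/n$.

Hence, independently for each $j$, we can construct a copy $\tilde\alpha^j$ of $\alpha^j$ that is independent of $\beta^j$ and has $\mathbb P(\tilde\alpha^j\ne\alpha^j)\le1/n$.

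If $B=0$, then $U$ fails. Otherwise condition on all the $\beta^j$. By (4), the sum $\sum_j\langle\tilde\alpha^j,B/|B|\rangle$ has independent centred terms of size at most $C2^{-s/2}$ and total variance $1$. By Bernstein's inequality, it exceeds $\Lambda\sqrt s/2$ with probability at most $e^{-\Lambda^2s/16}$.

To make up the remaining $\Lambda\sqrt s/2$, at least $\ell=\lceil c2^{s/2}\rceil$ indices must have $\tilde\alpha^j\ne\alpha^j$. This has probability at most $1/\ell!$. Thus
$$\mathbb P(U\text{ passes})\le2e^{-\Lambda^2s/16}.\tag{8}$$

### C. Descent through the scales

At the top scale $n\le2^{8(d+1)s}$, so $|\mathcal N_s|\le2^{Cs}$. At any other scale, at most $2^{Cs}$ members $V$ of $\mathcal N_s$ have $\operatorname{dist}(V,O)\le3r_{2s}$. These sets are deterministic, and the constant does not depend on $\Lambda$.

Choose $\Lambda$ large. By (8), with probability at least $1-2^{-s}$, every member of the set at scale $s$ that passes all $d$ tests has $\operatorname{dist}(V,O)<r_s$.

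Let $O_s$ be the member of $\mathcal N_s$ nearest to $O$. The tests give the same results for $O_s$ and $O$ unless some $x^j$ lies within $R2^{-s}/n$ of one of the at most $Cs$ hyperplanes bounding the cells. This has probability at most $Cs2^{-s}$.

If the search at scale $2s$ ended with $\operatorname{dist}(U,O)<r_{2s}$, then the next search includes $O_s$ and stays inside the deterministic set above. By induction and (7), Step 3 ends with $\operatorname{dist}(U,O)<r_{s_*}$, except with probability
$$C\sum_{s=s_*,\,2s_*,\,4s_*,\,\dots\,\le s_{\max}}\big(\Gamma(s)^{-1}+s2^{-s}\big).\tag{9}$$

### D. Reflections

Suppose that a list of $2^d$ candidates approximates, with error $o(1)$ in probability, a deterministic list consisting of $O$ and of matrices $V$ with $\|V-O\|_2=2$.

We have $\mathbb E|b(P)|^2\le C/n$ and $\mathbb E|b(Q')-Ob(P)|^2\le C\sigma^2/n$. So $\sqrt n\,|b(Q')-Ub(P)|\to0$ in probability for the candidate $U$ near $O$.

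For the candidate near $V$, the same quantity is at least $2\sqrt n\,|\langle v,b(P)\rangle|-o(1)$ in probability, where $v$ is a deterministic unit vector. By the Berry–Esseen theorem, this is bounded away from zero in probability, uniformly in $v$. Thus comparing barycenters selects the right candidate with probability tending to $1$.

Consequently, whenever (9) tends to zero, the output of *S–Init* satisfies $\|U-O\|_2\le\sqrt d\,r_{s_*}$ with probability tending to $1$.

### E. Intermediate noise

Let $1/d<a<1$ and $\gamma>\gamma_*$. Since $\gamma_*<a$, we can choose $\gamma'$ with $\gamma_*<\gamma'<\min(\gamma,a)$. Take $s_*=\lceil L^{\gamma'}\rceil$.

By (2), every scale has $\Gamma(s)\ge L^{(d-1)(\gamma'-\gamma_*)-o(1)}$. There are $O(\log L)$ scales, so (9) tends to zero. Also $\sqrt d\,r_{s_*}\le n^{-1}\exp(L^\gamma)$ for large $n$. This proves attainability in part 2.

### F. Weak noise

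Let $a>1$. Then $m=s$ and $\Gamma(s)\ge s/2$, so (9) is at most $C/s_*$. Put $\zeta=\sqrt\sigma+n^{-1/2}$. Let $s_*\to\infty$ so slowly that $H=\sqrt d\,nr_{s_*}$ satisfies $H^2\zeta\to0$. Then $\|U-O\|_2\le H/n$ with probability tending to $1$.

One matching step improves this to order $\sigma/n$. We describe it for the first row.

Let $J$ index the $d-1$ points with the smallest $|y^j_1|$. Match each of them to the nearest point $Up^k$ among those with $|(Up^k)_1|\le H^2/n$. Among the unit vectors $\hat u$ with $\langle\hat u,p^k\rangle=y_1^j$ for all matched pairs, take the one closest to $u_1$ (or keep $u_1$ if there is none). After treating all rows, project the resulting matrix to $\mathrm O(d)$. The projection at most doubles the Frobenius error.

Fix a large $t$ and put $I=\{j:|x_1^j|\le2t/n\}$. The number of $j$ with $|y^j_1|\le t/n$ is binomial with mean at least $ct$. By (1), the expected number of such $j$ outside $I$ is at most
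$$Cn\int_{2t/n}^R\Big(\frac{\rho t}{nu}+\frac{\sigma t^2}{n^2u^2}\Big)du\le Ct(\rho L+\sigma)\to0.$$
Thus $J\subset I$ with probability at least $1-C/t-o(1)$.

Now fix $T$ large in terms of $t$. First moment bounds give the following three properties.

- Every $j\in I$ has $\max_i|\xi_i^j-1|\le T\sigma$, except with probability $Ct/T^2$.
- Any $d-1$ of the vectors $(x_2^j,\dots,x_d^j)$, $j\in I$, have determinant of modulus at least $1/T$. The exceptional probability is at most $(Ct)^{d-1}$ times the volume of the set of bounded matrices with smaller determinant. It tends to zero as $T\to\infty$.
- No $j\in I$ has an index $k\ne j$ with $|x_1^k|\le2H^2/n$ and $|x^k-x^j|\le\zeta$, except with probability $CtH^2\zeta\to0$.

On these events, for $j\in J$, the point $Up^j$ is eligible for matching and $|y^j-Up^j|=o(\zeta)$. Every other eligible point is at distance at least $\zeta-o(\zeta)$ from $y^j$. So the matching is correct.

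Let $v,v'$ be the vectors in $\operatorname{span}\{p^j:j\in J\}$ with $\langle v,p^j\rangle=x_1^j$ and $\langle v',p^j\rangle=y_1^j$. The matrix $(p^j)_{j\in J}$ has least singular value at least $c/T$. Hence $|v|,|v'|\to0$ and $|v-v'|\le CtT^2\sigma/n$. For a suitable unit normal $e$ to the span,
$$o_1=v+\sqrt{1-|v|^2}\,e,\qquad\hat u=v'+\sqrt{1-|v'|^2}\,e.$$
Thus $|\hat u-o_1|\le CtT^2\sigma/n$. The choice of $t$ and $T$ makes the limiting exceptional probability arbitrarily small. This proves attainability in part 1.

## V. Limits of robustness to noise

### A. Auxiliary estimates

Let $O_\theta$ be the rotation by $\theta$ in the plane of the first two coordinates. Take $O=O_\theta$ with $\theta$ uniform in $[0,r]$, where $r\le1$. Let $\mathcal I$ be the mutual information between $\theta$ and the data.

Any $2^d$ balls of radius $\varepsilon$ have prior mass at most $C\varepsilon/r$. So for $\varepsilon=o(r)$, Fano's inequality gives
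$$\mathbb P(\text{some guess is within }\varepsilon\text{ of }O)\le\frac{\mathcal I+1}{\log(cr/\varepsilon)}.\tag{10}$$
We may give the estimator extra data, and we may change the model by $o(1)$ in total variation. Recall that $\mathcal I$ is at most the average Kullback–Leibler divergence from the law of the data given $\theta$ to any fixed law.

*Dilations.* The standard Gaussian formulas give
$$\mathrm{KL}\big(\mathcal N(\lambda,\lambda^2\sigma^2)\,\|\,\mathcal N(1,\sigma^2)\big)\le C(\lambda-1)^2/\sigma^2\quad\text{for }|\lambda-1|\le\tfrac12.\tag{11}$$
The same bound holds for the $\chi^2$ divergence when $|\lambda-1|\le c\sigma$.

Let $A,A'$ be sets of equal volume with $\lambda^{-1}A\subset A'\subset\lambda A$, where $1\le\lambda\le1+c\sigma$. Then $\lambda^{-d}g_{A/\lambda}\le g_{A'}\le\lambda^dg_{\lambda A}$, so
$$|g_{A'}-g_A|\le|\lambda^dg_{\lambda A}-g_A|+|\lambda^{-d}g_{A/\lambda}-g_A|.$$
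Dilating $x$ has the same effect as dilating $\xi$. By data processing, $\chi^2(g_{\lambda^{\pm1}A}\|g_A)\le C(\lambda-1)^2/\sigma^2$. Thus
$$\chi^2(g_{A'}\|g_A)\le C(\lambda-1)^2/\sigma^2.\tag{12}$$

*Boxes.* To bound output densities from below, we exhibit many other sources of a given $y=x\odot\xi$. Put $\eta=\sigma^2/(2+|\xi|^2)$, and let $x$ be within distance $\eta$ of a rotated copy $K'$ of $K$. For each $i$, choose an interval $J_i$ of one of two kinds.

- The *near* interval is $(1-\eta)x_i+\eta\operatorname{sgn}(x_i)\min(|x_i|,1)\cdot[1,2]$. Its points have modulus at least $\min(|x_i|,1)$.
- A *far* interval is $\operatorname{sgn}(y_i)\cdot[t_i,\eta]$ with $|y_i|\le t_i<\eta$. It is allowed only when $|x_i|\le\eta$.

Every point of $\prod_iJ_i$ has the form $(1-\eta)x+\eta z$ with $z\in[-2,2]^d$. It therefore lies in $(1-\eta)K'+\eta[-3,3]^d\subset K'$.

On a near interval $u/x_i\in[1-\eta,1+\eta]$. Hence $|(y_i/u-1)^2-(\xi_i-1)^2|\le C\sigma^2$, and $\varphi(y_i/u)\ge c\varphi(\xi_i)$. On a far interval $\varphi(y_i/u)\ge\rho$. Thus
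$$\int_{J_i}\varphi(y_i/u)\frac{du}{|u|}\ge\begin{cases}c\,\eta\,\varphi(\xi_i)&\text{(near)},\\ \rho\log(\eta/t_i)&\text{(far)}.\end{cases}\tag{13}$$
Note also that $\mathbb E\eta^{-k}\le C_k\sigma^{-2k}$ for each $k$.

### B. Weak noise

Let $a>1$ and $r=\sigma/n$, and reveal the labels. With probability $1-O(\sigma)$, all $|p^j_i|$ exceed $2Rr$. Given such a $P$, Eq. (11) yields
$$\mathcal I\le C\sum_j\sum_{i=1,2}(np^j_i)^{-2}.$$
This sum is bounded in probability. Indeed, all $|p_i^j|\ge\delta/n$ except with probability $C\delta$, and the sum truncated accordingly has mean at most $C/\delta$. Applying (10) conditionally on $P$ completes part 1.

### C. Strong noise

We use the following result of Bai and Hsing [10], in the form of [11, Theorem 1 and Remark 1].

Suppose that the density of a pair $(x,y)$, relative to the product of its marginals, is square integrable. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of this kernel. Take $n$ independent pairs and shuffle the $y$'s uniformly. Then the likelihood ratio against two independent samples has second moment, under independence, equal to the coefficient of $z^n$ in $\prod_{k\ge0}(1-z\lambda_k^2)^{-1}$.

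This coefficient is at most $\prod_{k\ge1}(1-\lambda_k^2)^{-1}$. We also have $-\log(1-u)\le u(1-\log(1-u))$ for $0\le u<1$. By Jensen's inequality, the mutual information between the two samples is therefore at most
$$\Big(1+\log\frac1{1-\lambda_1^2}\Big)\sum_{k\ge1}\lambda_k^2.\tag{14}$$

Let $a<1/d$. Condition every $x^j$ to lie in
$$G=\{x\in O_\theta K:\ |x_i|\ge n^{-2}\text{ for all }i\}.$$
This changes the model by $O(1/n)$ in total variation. We estimate both factors of (14) for fixed $\theta$.

*The sum.* We have $\sum_{k\ge0}\lambda_k^2=\mathbb E[f(y|x)/g_G(y)]$. Apply (13) with the near interval when $|x_i|>\eta^4$. Otherwise use the far interval with $t_i=|x_i|/\eta$. This is allowed because $|\xi_i|\le1/\eta$, and it gives $\log(\eta/t_i)\ge\frac12\log(1/|x_i|)$. The box lies in $G$, so
$$\frac{f(y|x)}{g_G(y)}\le C\prod_{|x_i|>\eta^4}\frac1{\eta|x_i|}\prod_{|x_i|\le\eta^4}\frac1{\sigma\rho\,|x_i|\log(1/|x_i|)}.$$
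Integrate over $n^{-2}\le|x_i|\le R$ for fixed $\xi$, and then over $\xi$. By (2),
$$\sum_k\lambda_k^2\le C\,\mathbb E\Big(\eta^{-2}+\frac{\log L}{\sigma\rho}\Big)^d\le L^{ad+o(1)}.$$

*The gap.* The $\lambda_k^2$ are the eigenvalues of the reversible Markov chain on $G$ with transition density
$$\int\frac{f(y|x)\,f(y|x')}{|G|\,g_G(y)}\,dy.$$
From any $x$, the event $\xi\in[1/(2R),1/R]^d$ has probability at least $c\rho^d$. On this event $n^{-2}/(2R)\le|y_i|\le1$. Hence $g_G(y)\le CL^d$ by (3), and $f(y|x')\ge c\varphi(-1)^d$ for all $x'\in[1,2]^d$.

By (2), every transition law thus dominates $L^{-C}$ times the uniform law on $[1,2]^d$. Doeblin's condition gives $1-\lambda_1^2\ge L^{-C}$. So (14) is at most $L^{ad+o(1)}$.

*Conclusion.* Compare the data with the fixed law under which $P$ is uniform in $K^n$ and the $y^j$ are independent of $P$ and of each other, with density $g_K$. The divergence is the sum of three terms:

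- the mutual information bounded by (14);
- the divergence of the law of $P$, which is $O(1/n)$;
- the term $n\,\mathrm{KL}(g_G\|g_K)$.

We have $g_G\le(1+Cn^{-2})g_{O_\theta K}$, and (12) applies to $K$ and $O_\theta K$ with $\lambda=1+Rr$. For $r=\sigma/\sqrt n$ this gives
$$n\,\mathrm{KL}(g_G\|g_K)\le n\log\int g_G^2/g_K\le C/n+Cnr^2/\sigma^2\le C.$$
If $K$ is a ball, then $O_\theta K=K$ and we may take $r=1$ instead. In both cases $\mathcal I\le L^{ad+o(1)}$, and (10) proves part 3.

### D. Intermediate noise

Let $1/d<a<1$ and $0<\gamma<\gamma'<\gamma_*$. In this subsection put
$$s=L^{\gamma'},\qquad r=e^s/n,\qquad w=e^{3s}/n.$$
Then $e^s=n^{o(1)}$, while $e^s$ exceeds every fixed power of $L$.

Let $W=\{p\in K:\min(|p_1|,|p_2|)\le w\}$, so that $cw\le|W|\le Cw$. Call the points of $P$ in $W$ *landmarks*, and condition on their indices. With probability tending to $1$, their number $k$ is at most $Cnw$, and we assume this.

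*Freezing the other points.* Replace $O_\theta$ by the identity for all points outside $W$. By (11), this costs at most $Cnr^2/(\sigma^2w)=o(1)$ in divergence. By Pinsker's inequality it costs $o(1)$ in total variation.

*A Poisson background.* Put $\tau=n^{-1/(10d)}$ and
$$K^\tau=\{p\in K:\min_i|p_i|\ge\tau\},\qquad\Sigma=\{y:\min(|y_1|,|y_2|)\le n^{-0.9}\}.$$
For $p\in K^\tau$ we have $q(p):=\mathbb P(y\in\Sigma\mid p)\le n^{-0.85+o(1)}$. Moreover $f(y|p)\ge(\varphi(-1)/R)^d$ on the cube $[\tau/2,\tau]^d$, which is disjoint from $\Sigma$. So the image of such a point can be generated as follows.

- With probability $q(p)$ it is an *impostor*, drawn from $f(\cdot|p)$ conditioned on $\Sigma$.
- With probability $\pi=(\tau\varphi(-1)/(2R))^d=n^{-0.1-o(1)}$ it is a *dummy*, uniform in the cube.
- Otherwise it is *ordinary*, drawn from what remains of $f(\cdot|p)$.

All other non-landmarks also count as ordinary.

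Let $\mathcal F$ consist of the positions of all non-landmarks, the labelled images of the ordinary points, and the set $\mathcal D$ of indices that are impostors or dummies. It does not say which of the two each index in $\mathcal D$ is.

Give the estimator $\mathcal F$, the landmark positions $P_W$, and the unordered set $Z$ of images of landmarks and impostors. It can simulate $Q'$ from these by drawing $|\mathcal D|+k-|Z|$ dummies.

Given $\mathcal F$, each $j\in\mathcal D$ is independently an impostor with probability $q(p^j)/(q(p^j)+\pi)$. Replace these Bernoulli counts by Poisson counts with the same means. This costs at most $\sum_j(q(p^j)/\pi)^2\le n^{-1/2+o(1)}$ in total variation. At a further cost of $1/n$, add a Poisson process of intensity $\psi/n$, where $\psi$ is the standard Gaussian density on $\mathbb R^d$.

Given $\mathcal F$, the set $Z$ is now the union of the landmark images and an independent Poisson process $\Pi$ of intensity
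$$\nu(y)=\frac{\psi(y)}n+\mathbf 1_\Sigma(y)\sum_{j\in\mathcal D}\frac{f(y|p^j)}{q(p^j)+\pi}.$$

*Reduction to one landmark.* Since $\theta$, $\mathcal F$ and $P_W$ are independent,
$$\mathcal I\le I(\theta;Z\mid\mathcal F)+I(P_W;Z\mid\theta,\mathcal F).$$
Eq. (12) applies to $W$ and $O_\theta W$ with $\lambda=1+Rr/w$. So the first term is at most $Ckr^2/(\sigma w)^2=o(1)$.

For the second term, use the chain rule over the landmarks, and in each summand reveal all the other landmarks and their images. This bounds it by $k\,I(x;\Pi\cup\{y\}\mid\theta,\mathcal F)$, where $x$ is uniform in $O_\theta W$ and $y=x\odot\xi$.

By Mecke's formula, the law of $\Pi\cup\{y\}$ given $x$ has density $\omega\mapsto\sum_{z\in\omega}f(z|x)/\nu(z)$ relative to the law of $\Pi$. The part of this sum over $z\in\Pi$ has mean $1$. Thus Jensen's inequality gives
$$\mathcal I\le o(1)+k\,\mathbb E\log\Big(1+\frac{f(y|x)}{\nu(y)}\Big).\tag{15}$$

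*The estimate.* Call $(x,\xi)$ *typical* if the following three conditions hold:

- one of $|x_1|,|x_2|$ lies in $[e^{-8s}w,2w]$;
- all the other $|x_i|$ are at least $e^{-8s}$;
- all $|\xi_i-1|$ are at most $4\sigma\sqrt s$.

This fails with probability at most $Ce^{-8s}$.

Fix a typical pair, say with $x_1$ the small coordinate. Then $y\in\Sigma$, and $\eta$ and all $\varphi(\xi_i)$ are at least $n^{-o(1)}$. Also $x$ is within $Rr\le\eta$ of $K$. Apply (13) with a far first interval, $t_1=\tau$, and near intervals elsewhere. The box lies in $K^\tau$. Averaging over $\mathcal F$,
$$\mathbb E\,\nu(y)\ge cn\int_{K^\tau}f(y|p)\,dp\ge cn\rho L\prod_{i\ge2}\eta\,\varphi(\xi_i)\ge n^{1-o(1)}.$$
The random part of $\nu(y)$ is a sum of $n-k$ independent nonnegative terms, each at most $(\sigma\tau)^{-d}/\pi=n^{0.2+o(1)}$. By Chebyshev's inequality, $\nu(y)$ is at least half its mean, except with probability $n^{-0.8+o(1)}\le e^{-8s}$. In that case
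$$\frac{f(y|x)}{\nu(y)}\le\frac C{\sigma n\rho L\,\eta^{d-1}\prod_i|x_i|}.$$

The density of $x$ is at most $C/w$, and the integral of $\prod_i|x_i|^{-1}$ over the typical region is at most $Cs^d$. Hence this case contributes to (15) at most
$$\frac{Cs^d}{\sigma^{2d-1}\rho L}=s\,L^{(d-1)(\gamma'-\gamma_*)+o(1)}=o(s).$$

In the exceptional cases we use $\nu\ge\psi/n$. The logarithm in (15) is then at most $CL+\sum_i|\log|x_i||+|y|^2/2$, which has second moment $O(L^2)$. By Cauchy–Schwarz, these cases contribute at most $CkLe^{-4s}=o(1)$.

Thus $\mathcal I=o(s)$. For $\varepsilon=n^{-1}\exp(L^\gamma)$, the denominator in (10) is $(1-o(1))s$. This completes part 2.

## VI. Possible modifications

### A. Debiasing E–Init

It was computed in [3] that $\mathbb E[Q'Q'^t\mid P]=E+\sigma^2\operatorname{diag}E$, where $E=OPP^tO^t$. Let $\tilde E$ be $Q'Q'^t$ with its diagonal divided by $1+\sigma^2$. The candidates of *debiased E–Init* are the matrices $U_QDU_P^t$, $D\in\mathrm{Ref}(d)$, where $U_P$ and $U_Q$ are ordered eigenbases of $PP^t$ and $\tilde E$.

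Given $P$, the matrix $\tilde E$ is unbiased for $E$. Since $\operatorname{Var}(\xi_i\xi_l)\le6\sigma^2$,
$$\mathbb E\|\tilde E-E\|_F^2\le6nR^4\sigma^2.$$
If $\int_Kpp^t\,dp$ has simple spectrum, the eigenvalue gaps of $E$ are at least $cn$ with probability tending to $1$. By the Davis–Kahan theorem [13], the unit eigenvectors of $\tilde E$ and $E$ then agree up to sign within $C\|\tilde E-E\|_2/n$. So one candidate has error $O(\sigma/\sqrt n)$ in probability.

The whole list approximates $\{OVDV^t:D\in\mathrm{Ref}(d)\}$, where $V$ is an eigenbasis of $\int_Kpp^t\,dp$. If $\sigma\to0$, the argument of Section IV-D selects the right candidate. This proves part 4.

### B. Labelled clouds

The losses in parts 2 and 3 come from the missing labels. With labels, accuracy $CL/n$ is attainable for every $\sigma\le1$, by the standard argument for learning a halfspace from noisy signs.

Indeed, choose $u$ in an $n^{-2}$-net of the sphere to maximize the number of $j$ with $\operatorname{sgn}\langle u,p^j\rangle=\operatorname{sgn}y_1^j$. With probability tending to $1$, the net point nearest to $o_1$ scores the same as $o_1$.

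A fixed $u$ disagrees with $o_1$ on a wedge of probability at least $c|u-o_1|$, and each observed sign is correct with probability above $4/5$. By Chernoff's bound, $u$ scores at least as well as $o_1$ with probability at most $e^{-cn|u-o_1|}$. A union bound over the net, applied to each row, finishes the proof.

### C. Arbitrary clouds

Some assumption on the cloud is needed for the fast rates. Suppose all entries of a deterministic $P$ have modulus between two positive constants. Then (11) gives $\mathcal I\le C$ for $r=\sigma/\sqrt n$. By (10), accuracy $o(\sigma/\sqrt n)$ is unattainable for this cloud, even with labels.

## VII. Conclusion

For uniform random clouds in a centred convex body, the room for improving the ellipsoid initialization changes abruptly at $\sigma^2\sim d/(2\log\log n)$. Below this level, points near the coordinate hyperplanes allow error at most $n^{-1+o(1)}$. Above it, no method improves on the exponent $1/2$, which a candidate of debiased *E–Init* attains when the principal moments are distinct.

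The results are asymptotic, and the estimator *S–Init* is not claimed to be practical. The boundary values $a=1$ and $a=1/d$ remain open, as do the factor $n^{o(1)}$ between parts 3 and 4, unknown translations, and clouds sampled from surfaces.
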